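# How Corruption Scales with the Number of Agents in Offline Multi-agent Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline multi-agent reinforcement learning from human feedback (MARLHF) in $n$-agent linear Markov games, when an attacker rewrites an $\epsilon$-fraction of the data. The best known bounds on the Nash gap, due to Nika et al. (2026), are $n\epsilon^{1-o(1)}$ under uniform coverage and $n\sqrt\epsilon$ under unilateral coverage. For fixed horizon and dimension, we determine the optimal joint dependence on $n$ and $\epsilon$ in both settings. Under uniform coverage it is $\Theta(\sqrt n\,\epsilon)$. If the agents label independently and only labels are attacked, the bound drops to $O(\epsilon\sqrt{\log(1/\epsilon)})$, with no dependence on $n$. Under unilateral coverage the optimal rate is $\Theta(\min\{n\sqrt\epsilon,\sqrt n\})$, and it improves to $O(\sqrt{n\epsilon})$ when the covered equilibrium is well mixed. Under uniform coverage we also attain $O(\sqrt n\,\epsilon)$ for coarse correlated equilibria in polynomial time. The main tool is an equilibrium in which each agent receives a bonus for its influence on the features.

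## 1 INTRODUCTION

Reinforcement learning from human feedback (RLHF) learns policies from comparisons of trajectories (Christiano et al., 2017). In its multi-agent version, each of $n$ agents labels each comparison, and the learner seeks a Nash equilibrium (NE) (N. Zhang et al., 2024). Performance is measured by the Nash gap, which is the sum over agents of the gain from a best unilateral deviation.

Preference data can be poisoned. Mandal et al. (2025) gave robust algorithms for one agent, and Nika et al. (2026) gave the first ones for linear Markov games. With an $\epsilon$-fraction of corrupted samples, the latter bound the gap by $n\epsilon^{1-o(1)}$ under uniform coverage and by $n\sqrt\epsilon$ under unilateral coverage. They leave the tightness of the second bound open. Both bounds are $n$ times a single-agent rate. We ask whether this factor is necessary.

**Challenges.** The factor $n$ looks unavoidable, because the gap has $n$ terms and one corrupted transition misleads every agent. Solving an accurate estimate of the game does not remove it. For example, let actions be binary, let all estimated payoffs be zero, and let all true payoffs be $\rho\,\mathbf 1\{a\ne0\}$. The profile $a=0$ is an exact equilibrium of the estimate, yet its true gap is $n\rho$. Adding up per-agent confidence intervals also costs a factor $n$.

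**Our approach.** An agent is hurt by an estimation error only to the extent that its action moves the expected feature vector. When agents randomize independently, their squared influences, averaged over the actions played, sum to at most the variance of the features. This says nothing about actions that are not played. We therefore give each action a bonus proportional to its squared influence. At an equilibrium of the modified payoffs, the played actions control all deviations. The gap is then governed by the *Euclidean norm* of the agents' errors rather than by their sum. Table 1 summarizes the consequences.

- Under uniform coverage, we prove a $\sqrt n\,\epsilon$ upper bound and a matching lower bound. For attacks on independent labels we remove $n$ from the corruption term.
- Under unilateral coverage, we replace $n$ by an effective number of agents that can be as small as order $\sqrt n$. We also identify the worst-case rate, which settles the tightness question.
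- Under uniform coverage, we compute a coarse correlated equilibrium (CCE) with gap of order $\sqrt n\,\epsilon$ in polynomial time.

| Setting | Nika et al. (2026) | Our upper bound | Our lower bound |
|---|---|---|---|
| NE, uniform | $n\epsilon^{1-o(1)}$ | $\sqrt n\,\epsilon$ | $\sqrt n\,\epsilon$ |
| NE, uniform, attack on independent labels | $n\epsilon^{1-o(1)}$ | $\epsilon\sqrt{\log(1/\epsilon)}$ | |
| NE, unilateral | $n\sqrt\epsilon$ | $\min\{n\sqrt\epsilon,\sqrt n\}$ | $\min\{n\sqrt\epsilon,\sqrt n\}$ |
| NE, unilateral, equilibrium probabilities $\ge\kappa$ | $n\sqrt\epsilon$ | $\sqrt{n\epsilon/\kappa}$ | |
| CCE | $n\sqrt\epsilon$ (unilateral, quasi-polynomial time) | $\sqrt n\,\epsilon$ (uniform, polynomial time) | |

*Table 1: The gap for large datasets, with the horizon, dimension, reward range and coverage constants fixed.*

## 2 PRELIMINARIES

We use the model of Nika et al. (2026). Throughout, $c$ is an absolute constant that may change between lines, $c_0$ is a sufficiently large absolute constant, and $c_1$ is a sufficiently small one. We fix $\delta\in(0,1)$.

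### 2.1 Markov Games

A game $G$ has a finite state space $S$, finite action sets $A_1,\dots,A_n$ with product $A$, steps $h=0,\dots,H-1$, and an initial state $s_0$. For a function $f$ on $A$ and $p\in\Delta(A)$, let $f(p)$ be the mean of $f$. Let $f(b,p_{-i})$ be its mean when $a_i$ is replaced by $b$. Define
$$\operatorname{reg}_i(f,p)=\max_{b\in A_i}f(b,p_{-i})-f(p).$$

**Policies and value functions.** Policies are Markov, and outside Section 5 the learner outputs a product policy. Agent $i$ has value $V^\pi_{i,h}$ under $\pi$. Its best-response values against $\pi_{-i}$ are given by $V^\dagger_{i,H}=0$ and
$$Q^\dagger_{i,h}=R_{i,h}+P_hV^\dagger_{i,h+1},\qquad V^\dagger_{i,h}(s)=\max_bQ^\dagger_{i,h}(s,b,\pi_{-i,h}(s)).$$

**Nash equilibria.** Let $\mathrm{Gap}_i(\pi)=V^\dagger_{i,0}(s_0)-V^\pi_{i,0}(s_0)$ and $\mathrm{Gap}(\pi)=\sum_i\mathrm{Gap}_i(\pi)$. An NE is a product policy with zero gap.

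**Linear Markov games.** A known map $\phi:S\times A\to\mathbb R^d$ with $\|\phi\|\le1$ satisfies
$$R_{i,h}=\langle\phi,\theta^*_{i,h}\rangle,\qquad P_h(s'\mid\cdot)=\langle\phi,\xi_h(s')\rangle.$$
The space $\mathcal F=\{\langle\phi,w\rangle:w\in\mathbb R^d\}$ contains every $P_hV$. Hence it contains the constants and every $Q^\dagger_{i,h}$.

The concatenated parameter $\theta^*_i\in\mathbb R^{Hd}$ lies in a known compact convex set $\Theta$ on which $\|\theta_h\|\le\sqrt d$. We fix $B\in[1,H\sqrt d]$ such that $|\langle\phi,\theta_h\rangle|\le B/H$ on $\Theta$. The choice $B=H\sqrt d$ is always valid.

### 2.2 Preference Data

The clean data are $m$ i.i.d. tuples $(\tau_j,\tau'_j,y_j)$. The two trajectories are drawn independently from behavior policies $\mu$ and $\mu_{\rm ref}$. Let $(s_{j,h},a_{j,h})$ be step $h$ of $\tau_j$, and let $\phi_{j,h}$ be its feature vector. Let $\phi(\tau)\in\mathbb R^{Hd}$ concatenate the features along $\tau$, and put $x_j=\phi(\tau_j)-\phi(\tau'_j)$, so that $\|x_j\|\le2\sqrt H$.

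The labels $y_j\in\{0,1\}^n$ follow the Bradley–Terry model
$$\mathbb P(y_{j,i}=1\mid\tau_j,\tau'_j)=\sigma(\langle x_j,\theta_i^*\rangle),$$
where $\sigma$ is the sigmoid. We write $\iota=1/\sigma'(2B)$ for the usual link constant, and note that $\iota\ge B$.

### 2.3 Corruption Model

Let $\epsilon\in[0,1/2)$. After seeing the clean data, the attacker replaces at most $\epsilon m$ tuples by arbitrary tuples of the same format. Sums over $j$ refer to the corrupted data unless we say otherwise.

### 2.4 Data Coverage

Let $\Sigma_\pi(h)$ be the second-moment matrix of $\phi(s_h,a_h)$ under $\pi$. Let $\Sigma^-_{\pi,\pi'}$ be that of $\phi(\tau)-\phi(\tau')$ for independent $\tau\sim\pi$ and $\tau'\sim\pi'$. Let $\Pi$ project each of the $H$ blocks of $\mathbb R^{Hd}$ orthogonally onto the span of the differences $\phi(s,a)-\phi(s',a')$.

## 3 OPTIMAL NE LEARNING UNDER UNIFORM COVERAGE

**Assumption 1 (Uniform Coverage).** For some $\xi_R,\xi_P\in(0,1]$, we have $\Sigma^-_{\mu,\mu_{\rm ref}}\succeq\xi_RH\,\Pi$ and $\Sigma_\mu(h)\succeq\xi_PI$ for all $h$.

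**Remark 1.** Nika et al. write $I$ in place of $\Pi$. The projection weakens the assumption. It is also needed, because $\mathcal F$ contains the constants and so $\Sigma^-_{\mu,\mu_{\rm ref}}$ is always singular.

### 3.1 Algorithm

We first describe a single stage. Fix estimated payoffs $\hat f_i:A\to\mathbb R$, a vector-valued map $\psi$ on $A$, and $\gamma\ge0$. For a product distribution $p$, define
$$g_i(b;p)=\psi(b,p_{-i})-\psi(p),$$
$$\Phi_i(b;p)=\hat f_i(b,p_{-i})-\hat f_i(p)+\frac\gamma2\|g_i(b;p)\|^2.$$
We call $p$ a *$\gamma$-influence equilibrium* if each $p_i$ is supported on the maximizers of $\Phi_i(\cdot\,;p)$. For $\gamma=0$ this is an NE of the estimated game.

**Lemma 3.1.** *A $\gamma$-influence equilibrium exists. If $\gamma>0$ and $\|\psi\|^2\le K$, then every such $p$ satisfies, for all vectors $v_1,\dots,v_n$,*
$$\sum_i\operatorname{reg}_i\big(\hat f_i+\langle\psi,v_i\rangle,\,p\big)\le\frac{\gamma K}2+\frac1{2\gamma}\sum_i\|v_i\|^2.$$

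Call a map $\psi$ on $S\times A$ *$K$-norming* if $\|\psi\|^2\le K$ and each $f\in\mathcal F$ equals $\langle\psi,v\rangle$ for some $\|v\|\le\|f\|_\infty$. A $d$-norming map can be built from $\phi$ alone (Lemma F.2), and we fix one. Define
$$\ell=\min\Big\{|S|,\ nd\log\frac{2mHd}{\xi_P}\Big\}+\log\frac{2nH}\delta,\qquad\bar\epsilon=\epsilon+\sqrt{\ell/m},$$
$$\rho=c_0\Big(\frac\iota{\xi_R}+\frac{HB}{\xi_P}\Big)\bar\epsilon,\qquad\hat\Sigma_h=\frac1m\sum_j\phi_{j,h}\phi_{j,h}^\top.$$

> **Algorithm 1: Value iteration with influence bonuses**
>
> 1. For each $i$, let $\hat\theta_i$ minimize the average logistic loss of agent $i$'s labels over $\Theta$, to within $1/m$.
> 2. Set $\hat V_{i,H}=0$. For $h=H-1,\dots,0$:
>    - (a) Round $\hat\theta_{i,h}+\hat\Sigma_h^{-1}\frac1m\sum_j\phi_{j,h}\hat V_{i,h+1}(s_{j,h+1})$ to the grid $(m\sqrt d)^{-1}\mathbb Z^d$. Call the result $\hat w_{i,h}$, and set $\hat Q_{i,h}=\langle\phi,\hat w_{i,h}\rangle$.
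>    - (b) Let $\hat\pi_h(s)$ be a $\gamma$-influence equilibrium for $(\hat Q_{i,h}(s,\cdot))_i$ and $\psi(s,\cdot)$, selected by a fixed rule.
>    - (c) Let $\hat V_{i,h}(s)$ be $\max_b\hat Q_{i,h}(s,b,\hat\pi_{-i,h}(s))$, clipped to $[-3B,3B]$.
> 3. Return $\hat\pi$.

In Theorems 3.1 and 5.1, if $\rho>B$, the algorithm instead sets every $\hat w_{i,h}$ to zero.

### 3.2 Theoretical guarantees

**Theorem 3.1.** *Under Assumption 1, Algorithm 1 with $\gamma=\rho\sqrt{n/d}$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\le H\sqrt{nd}\,\rho=c_0H\sqrt{nd}\,\Big(\frac\iota{\xi_R}+\frac{HB}{\xi_P}\Big)\Big(\epsilon+\sqrt{\frac\ell m}\Big).$$
*With $\gamma=0$, it satisfies $\mathrm{Gap}(\hat\pi)\le2n\rho$ with the same probability.*

**Remark 2.** Compared with Theorem 3.1 of Nika et al., the better choice of $\gamma$ replaces $n$ by $\min\{n,H\sqrt{nd}\}$ and $\epsilon^{1-o(1)}$ by $\epsilon$. In $n$ and $m$, the statistical term is $\tilde O(n/\sqrt m)$ for any state space and $\tilde O(\sqrt{n/m})$ for a fixed one. We claim no gain in the link constant. Their statement prints it as $e^H$, which is the order of $\iota$ for rewards in $[-\frac12,\frac12]$.

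Lemma 3.1 involves only the sum of squared errors. When the labels are independent, this sum can be controlled by estimating all rewards jointly.

**Theorem 3.2.** *Suppose that Assumption 1 holds and $\bar\epsilon\le c_1\min\{\xi_R,\xi_P\}$. Suppose also that the $n$ clean labels of a tuple are independent given its trajectories, and that the attacker changes only labels, possibly all $n$ in each attacked tuple. Replace step 1 of Algorithm 1 by the estimator of Appendix B. Then, for the $\gamma$ given there, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\le c_0H\sqrt d\left[\frac\iota{\xi_R}\,\epsilon\sqrt{\log\frac e\epsilon}+\Big(\frac\iota{\xi_R}+\frac{HB}{\xi_P}\Big)\sqrt{\frac{n(Hd+\ell)}m}\right].$$

When trajectories can be attacked, the factor $\sqrt n$ is necessary, even with independent labels.

**Theorem 3.3.** *Let $n\ge2$. For every $m$, $\epsilon$ and learner, there are an attacker and a game with $H=2$, $d=3$, $|S|=5$ and $\xi_R=\xi_P=1/264$ such that, with probability at least $1/8$,*
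$$\mathrm{Gap}(\hat\pi)\ge\frac{\sqrt n}{48}\max\{\epsilon,\,m^{-1/2}\}.$$

## 4 OPTIMAL NE LEARNING UNDER UNILATERAL COVERAGE

**Assumption 2 (Unilateral Coverage).** There are an NE $\pi^*$ and $C_R,C_P>0$ such that every unilateral deviation $\pi=(\pi_i,\pi^*_{-i})$ satisfies
$$\Sigma^-_{\mu,\mu_{\rm ref}}\succeq C_R\Sigma^-_{\pi,\mu_{\rm ref}},\qquad\Sigma_\mu(h)\succeq C_P\Sigma_\pi(h)\quad\text{for all }h.$$

Nika et al. impose the first inequality for all four ordered pairs of behavior policies. Our upper bound needs only this pair. Our lower bound has $\mu=\mu_{\rm ref}$, so it satisfies their version too.

### 4.1 Algorithm

We minimize the worst gap over all games that fit the data. Thus an agent's best-response value and its policy value are always computed in the same game. A superscript $M$ marks quantities of a game $M$. Let
$$\tilde\epsilon=\epsilon+\frac{|S|+Hd\log(2mHd)+\log(n/\delta)}m.$$

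> **Algorithm 2: Worst-case gap minimization**
>
> 1. Form the following least-squares problems.
>    - For each $i$, predict $y_{j,i}$ from the class $\{x\mapsto\sigma(\langle x,\theta\rangle):\theta\in\Theta\}$.
>    - For each $h\le H-2$ and $V\in\{\pm1\}^S$, predict $V(s_{j,h+1})$ from the class $\{f\in\mathcal F:\|f\|_\infty\le1\}$.
> 2. Let $\mathcal M$ consist of the linear Markov games $M$, with features $\phi$ and parameters in $\Theta$, whose predictors $\sigma(\langle\cdot,\theta_i^M\rangle)$ and $P^M_hV$ have average loss within $c\tilde\epsilon$ of the minimum in every problem.
> 3. Return a product policy $\hat\pi$ minimizing $\sup_{M\in\mathcal M}\mathrm{Gap}^M(\pi)$.

The constant in step 2 comes from Lemma F.3. The minimum in step 3 exists by lower semicontinuity and compactness.

### 4.2 Theoretical guarantees

Let $\kappa_i=\min_{h,s,b}\pi^*_{i,h}(b\mid s)$. With the convention $1/0=\infty$, define
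$$n_{\rm eff}=\min_{J\subseteq\{1,\dots,n\}}\bigg\{n-|J|+H\Big(d\sum_{i\in J}\frac1{\kappa_i}\Big)^{1/2}\bigg\}.$$
We always have $n_{\rm eff}\le n$. If every $\kappa_i\ge\kappa$, then $n_{\rm eff}\le H\sqrt{nd/\kappa}$.

**Theorem 4.1.** *Under Assumption 2, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\le\min\big\{3n_{\rm eff}\,\beta,\ HB\sqrt{nd}\big\},\qquad\beta=c_0\Big(\frac\iota{\sqrt{C_R}}+\frac{HB}{\sqrt{C_P}}\Big)\sqrt{\tilde\epsilon}.$$

**Remark 3.** The algorithm does not need to know $C_R$, $C_P$ or $n_{\rm eff}$. For $B=H\sqrt d$, the factor $H^{5/2}d^{3/4}$ in Theorem 4.1 of Nika et al. improves to $H^2d^{1/2}$. Their bound hides $\iota$ in its constants.

Our statistical term contains $|S|$, while their stated one does not, so our improvement concerns the corruption term. We pay $|S|$ to make the transition estimates valid for all policies at once. Their Lemma B.2 uses the same uniformity, but derives it from a regression bound for a single target.

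**Theorem 4.2.** *Let $n\ge5$ and $C\in(0,1/8]$. For every $m$, $\epsilon$ and learner, there are an attacker and a game with $H=|S|=1$, $d=5$ and $C_R=C_P=C$ such that, with probability at least $3/32$,*
$$\mathrm{Gap}(\hat\pi)\ge c_1\min\bigg\{n\sqrt{\frac{\epsilon+1/m}C},\ \sqrt n\bigg\}.$$

**Remark 4.** For fixed $H$, $d$ and $|S|$, Theorems 4.1 and 4.2 match in $n$, $\epsilon$ and $C$, and in $m$ up to a logarithm. When $n\epsilon\le1$, weakening uniform coverage to unilateral coverage therefore costs a factor $\sqrt n$ in addition to the factor $\epsilon^{-1/2}$.

## 5 EFFICIENT CCE LEARNING UNDER UNIFORM COVERAGE

Algorithm 1 computes fixed points, and Algorithm 2 searches over games. We now obtain an efficient algorithm by allowing $\pi_h(s)$ to be any distribution on $A$. The other agents still act in a Markov fashion, so $V_i^\dagger$ remains optimal among history-dependent deviations. We bound $\sum_i\max\{\mathrm{Gap}_i,0\}$, which dominates the CCE gap $\sum_i\mathrm{Gap}_i$.

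### 5.1 Algorithm

Set
$$\psi=\phi/\sqrt{\xi_P},\qquad K=1/\xi_P,\qquad\gamma=\rho\sqrt{n/K},\qquad\Lambda=2(3B+\rho)+2\gamma K,$$
and let $T=\lceil2n(\Lambda/\rho)^2\log(2\max_i|A_i|)\rceil$.

> **Algorithm 3: Hedge with influence bonuses**
>
> Run Algorithm 1, but in step 2(b) let $\hat\pi_h(s)$ be the output law of the following sampler. Write $\hat f_i=\hat Q_{i,h}(s,\cdot)$ and $\psi=\psi(s,\cdot)$.
>
> 1. For $t=1,\dots,T$, let $p^t$ be the product of the agents' Hedge distributions, and draw $a^t,\bar a^t\sim p^t$ independently. Give action $b$ of agent $i$ the gain
> $$\hat f_i(b,a^t_{-i})-\hat f_i(a^t)+\frac\gamma2\big\langle\psi(b,a^t_{-i})-\psi(a^t),\ \psi(b,\bar a^t_{-i})-\psi(\bar a^t)\big\rangle.$$
> 2. Output $a^t$ for a uniformly random $t$.
>
> Estimate the values in step 2(c) by repeated sampling, and only at states that occur in the data.

### 5.2 Theoretical guarantees

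**Theorem 5.1.** *Under Assumption 1, Algorithm 3 satisfies, with probability at least $1-\delta$,*
$$\sum_i\max\{\mathrm{Gap}_i(\hat\pi),0\}\le2H\sqrt{n/\xi_P}\;\rho.$$
*Training, and each draw from $\hat\pi_h(s)$, take $\mathrm{poly}(n,H,d,m,\max_i|A_i|,1/\xi_P,\log(1/\delta))$ real operations, evaluations of $\phi$ and projections onto $\Theta$.*

**Remark 5.** The CCE theorem of Nika et al. states a slower rate and quasi-polynomial time, but assumes only unilateral coverage. Neither statement implies the other.

## 6 RELATED WORK

**Corruption-robust offline learning.** X. Zhang et al. (2022) obtained the rates $\epsilon$ and $\sqrt\epsilon$ for linear MDPs under uniform and relative coverage. Later work treats general function classes (Ye et al., 2023), zero-sum games (Nika et al., 2024) and single-agent RLHF (Mandal et al., 2025). The closest work is Nika et al. (2026). Our joint estimator in Appendix B applies the resilience principle of Steinhardt et al. (2018).

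**Offline Markov games.** Minimizing an upper confidence bound on the gap goes back to Cui and Du (2022) and Y. Zhang et al. (2023). Centering rewards at a reference policy follows Zhan et al. (2023), and rounding parameters to handle unstable equilibria follows Xie et al. (2020). Chen and Zhang (2026) use product structure to cancel first-order errors in KL-regularized games. Their bounds grow at least linearly in the number of players.

**Influence and robust equilibria.** It is classical that independently randomizing players have small average influence (Al-Najjar and Smorodinsky, 2000; Gradwohl et al., 2009), and Lemma A.1 is a standard form of this fact. Kearns and Mansour (2002) assume small influence, which we do not. Our fixed point is related to the minimax-regret equilibria of Hyafil and Boutilier (2004). Averaging deviations against one's own strategy is the device of Hart and Schmeidler (1989). Trading a linear error for a quadratic one resembles the decoupling arguments of Foster et al. (2021) and T. Zhang (2022). To our knowledge, the influence equilibrium and the resulting rates in $n$ are new.

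## 7 DISCUSSION

Under uniform coverage, corruption costs $\sqrt n$ times the single-agent rate, and this is optimal. Under unilateral coverage the linear factor can return. In our hard instances the covered equilibria are pure, so the agents cannot randomize much without leaving the covered region.

Our lower bounds fix $H$ and $d$, and the optimal dependence on these parameters and on $\iota$ remains open. Our algorithms also take $\epsilon$ as input, and Algorithms 1 and 3 use the coverage constants. It would be useful to remove these requirements.

# Appendix

## A Proof of Theorem 3.1

For a product distribution $p$, let $I_i(p)=\sum_bp_i(b)\|g_i(b;p)\|^2$.

**Lemma A.1.** *We have $\sum_iI_i(p)\le\mathbb E_{a\sim p}\|\psi(a)\|^2$.*

*Proof.* Let $Z=\sum_ig_i(a_i;p)$. Its summands are independent and centered, so $\mathbb E\|Z\|^2=\sum_iI_i(p)$. Conditioning on $a_i$ gives $\mathbb E\langle g_i(a_i;p),\psi(a)\rangle=I_i(p)$. Hence
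$$0\le\mathbb E\|\psi-Z\|^2=\mathbb E\|\psi\|^2-\sum_iI_i(p).\qquad\square$$

*Proof of Lemma 3.1.* Each $\Phi_i(b;p)$ is continuous in $p$. The correspondence $p\mapsto\prod_i\Delta(\arg\max_b\Phi_i(b;p))$ therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which is a $\gamma$-influence equilibrium.

Let $f_i=\hat f_i+\langle\psi,v_i\rangle$. For every product $p$,
$$f_i(b,p_{-i})-f_i(p)\le\Phi_i(b;p)+\frac{\|v_i\|^2}{2\gamma},\qquad\sum_bp_i(b)\Phi_i(b;p)=\frac\gamma2I_i(p).\tag{1}$$
The inequality is $\langle v_i,g_i\rangle\le\frac\gamma2\|g_i\|^2+\frac1{2\gamma}\|v_i\|^2$. The identity holds because $\sum_bp_i(b)\hat f_i(b,p_{-i})=\hat f_i(p)$.

At a fixed point, the maximum of $\Phi_i(\cdot\,;p)$ equals its $p_i$-average. So
$$\operatorname{reg}_i(f_i,p)\le\frac\gamma2I_i(p)+\frac{\|v_i\|^2}{2\gamma}.$$
Sum over $i$ and apply Lemma A.1. $\square$

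Next we pass from stages to the whole game. For any Markov policy, product or not, the sum $\sum_h[V^\dagger_{i,h}(s_h)-Q^\dagger_{i,h}(s_h,a_h)]$ telescopes in expectation. This gives
$$\mathrm{Gap}_i(\pi)=\mathbb E_\pi\sum_h\operatorname{reg}_i\big(Q^\dagger_{i,h}(s_h,\cdot),\pi_h(s_h)\big).\tag{2}$$
The state distribution in (2) is the same for all agents, so we may sum over agents inside the expectation.

**Lemma A.2.** *Let $\psi$ be $K$-norming and $\gamma>0$. Suppose that $\pi$ plays a $\gamma$-influence equilibrium for functions $\hat Q_{i,h}\in\mathcal F$ at every $(h,s)$. If $\|\hat Q_{i,h}-Q^\dagger_{i,h}\|_\infty\le\rho_i$ for all $i,h$, then*
$$\mathrm{Gap}(\pi)\le H\Big(\frac{\gamma K}2+\frac1{2\gamma}\sum_i\rho_i^2\Big).$$

*Proof.* Write $Q^\dagger_{i,h}-\hat Q_{i,h}=\langle\psi,v_{i,h}\rangle$ with $\|v_{i,h}\|\le\rho_i$. Apply Lemma 3.1 at each state in (2). $\square$

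It remains to bound the estimation errors. Let $\hat R_{i,h}=\langle\phi,\hat\theta_{i,h}\rangle$.

**Lemma A.3.** *Suppose that Assumption 1 holds and $\bar\epsilon\le c_1\min\{\xi_R,\xi_P\}$. With probability at least $1-\delta/2$, the following hold for all $i$ and $h$.*

*(a) We have $\hat\Sigma_h\succeq\frac12\xi_PI$. Moreover, $\frac1m\sum_{j\in J}x_jx_j^\top\succeq\frac12\xi_RH\Pi$ for every index set with $|J|\ge(1-2\epsilon)m$.*

*(b) We have $\|\Pi(\hat\theta_i-\theta_i^*)\|\le c\,\iota\bar\epsilon/(\xi_R\sqrt H)$.*

*(c) We have $\|\hat Q_{i,h}-\hat R_{i,h}-P_h\hat V_{i,h+1}\|_\infty\le cB\bar\epsilon/\xi_P$.*

*Part (c) holds for any $\hat\theta_i\in\Theta$ and any fixed rule that maps $(s,(\hat w_{i,h})_i)$ to $\hat\pi_h(s)$. If only labels are attacked, it holds with $\sqrt{\ell/m}$ in place of $\bar\epsilon$.*

*Proof.* We use one observation three times. Consider an average whose summands have norm at most $L$ on every possible tuple. Replacing or deleting $O(\epsilon m)$ summands moves it by $O(L\epsilon)$. On the clean data, Lemma F.1 puts it within $cL\sqrt{\ell/m}$ of its mean, simultaneously for $e^{O(\ell)}$ fixed averages.

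(a) Apply the observation to $\phi_{j,h}\phi_{j,h}^\top$ and $x_jx_j^\top$ in Frobenius norm. The deviations are at most $c\bar\epsilon$ and $cH\bar\epsilon$. Every $x_j$ lies in the range of $\Pi$, so the claim follows for small $c_1$.

(b) The gradient of the loss at $\theta_i^*$ is $\frac1m\sum_j(\sigma(\langle x_j,\theta_i^*\rangle)-y_{j,i})x_j$. It lies in the range of $\Pi$. Its clean mean is zero, so its norm is at most $c\sqrt H\bar\epsilon$. By (a), the Hessian is at least $\xi_RH\Pi/(2\iota)$ on $\Theta$. Hence $D=\|\Pi(\hat\theta_i-\theta_i^*)\|$ satisfies
$$\frac{\xi_RH}{4\iota}D^2\le c\sqrt H\bar\epsilon D+\frac1m.$$
This gives (b), since $\iota/\xi_R\ge1$ and $\bar\epsilon\ge m^{-1/2}$.

(c) For $\|V\|_\infty\le3B$, define
$$Z_h(V)=\frac1m\sum_j\phi_{j,h}\big(V(s_{j,h+1})-P_hV(s_{j,h},a_{j,h})\big).$$
Since $P_hV\in\mathcal F$, the parameter error of the regression is $\hat\Sigma_h^{-1}Z_h(V)$. Rounding adds at most $1/m$. By (a), it suffices to show $\|Z_h(\hat V_{i,h+1})\|\le cB\bar\epsilon$.

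The summands have norm at most $6B$, and their clean mean is zero for fixed $V$. We handle the data dependence of $\hat V_{i,h+1}$ by the cheaper of two union bounds.

- The function $V\mapsto\|Z_h(V)\|$ is convex, so it suffices to control the $2^{|S|}$ functions in $\{\pm3B\}^S$.
- The function $\hat V_{i,h+1}$ is determined by $n$ grid points. By (a), each has norm at most $\sqrt d+6B/\xi_P+1\le8H\sqrt d/\xi_P$. So it belongs to a fixed family of at most $(17mHd/\xi_P)^{nd}$ functions.

This proves (c). An attack on labels alone does not change $Z_h(V)$, which gives the last claim. $\square$

*Proof of Theorem 3.1.* If $\rho>B$, then $\hat Q=0$ and $\|Q^\dagger_{i,h}\|_\infty\le B<\rho$. Lemma A.2 gives the first bound, and the second is trivial. Otherwise, $\iota\ge B$ implies $\bar\epsilon\le\min\{\xi_R,\xi_P\}/c_0$, so Lemma A.3 applies.

Preferences determine rewards only up to constants, so we first shift the true game. Fix a state-action pair, and let $k_{i,h}$ be the value of $\hat R_{i,h}-R_{i,h}$ there. Replace each true reward $R_{i,h}$ by $R_{i,h}+k_{i,h}$. This changes no gap, keeps the $Q$-functions in $\mathcal F$, and keeps all values in $[-3B,3B]$. Feature differences have norm at most $2$, so
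$$\sum_h\|\hat R_{i,h}-R_{i,h}-k_{i,h}\|_\infty\le2\sqrt H\,\|\Pi(\hat\theta_i-\theta_i^*)\|.$$

Expectations, maxima and clipping are nonexpansive in the sup norm. Backward induction in the shifted game therefore bounds both $\|\hat Q_{i,h}-Q^\dagger_{i,h}\|_\infty$ and $\|\hat V_{i,h}-V^\dagger_{i,h}\|_\infty$ by
$$\rho_i:=2\sqrt H\,\|\Pi(\hat\theta_i-\theta_i^*)\|+\sum_t\|\hat Q_{i,t}-\hat R_{i,t}-P_t\hat V_{i,t+1}\|_\infty.\tag{3}$$
This step does not use how $\hat\pi$ was chosen. By Lemma A.3, $\rho_i\le\rho$. Lemma A.2 with $K=d$ and $\gamma=\rho\sqrt{n/d}$ now gives $\mathrm{Gap}(\hat\pi)\le H\sqrt{nd}\,\rho$.

If $\gamma=0$, then $\hat V_{i,h}(s)$ is also the clipped value of $\hat Q_{i,h}(s,\hat\pi_h(s))$. The same induction gives $\|\hat V_{i,h}-V^{\hat\pi}_{i,h}\|_\infty\le\rho$. Hence $\mathrm{Gap}_i(\hat\pi)\le2\rho$ for every $i$. $\square$

## B Proof of Theorem 3.2

For $\boldsymbol\theta\in\Theta^n$ and an index set $J$, define the stacked score
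$$F_J(\boldsymbol\theta)=\frac1m\sum_{j\in J}\Big(\big(\sigma(\langle x_j,\theta_i\rangle)-y_{j,i}\big)x_j\Big)_{i\le n}\in\mathbb R^{nHd}.$$
Let
$$\omega=c\sqrt H\Big(\epsilon\sqrt{\log(e/\epsilon)}+\sqrt{(nHd+\ell)/m}\Big).$$
Call $(\boldsymbol\theta,J)$ *admissible* if $|J|\ge(1-\epsilon)m$ and $\|F_{J'}(\boldsymbol\theta)\|\le\omega$ for every $J'\subseteq J$ with $|J'|\ge(1-2\epsilon)m$. The estimator returns the parameter $\hat{\boldsymbol\theta}$ of any admissible pair.

**The true parameter is admissible.** Consider the clean summands at $\boldsymbol\theta^*$ and a unit vector $(u_1,\dots,u_n)$. Given the trajectories, the labels are independent. By Hoeffding's lemma, the projection of a summand on this vector is centered and sub-Gaussian, with variance proxy
$$\tfrac14\sum_i\langle u_i,x_j\rangle^2\le H.$$
A union bound over a $\frac12$-net of the sphere shows that the sum of $k$ fixed summands has norm at most $c\sqrt{Hk(nHd+t)}$, with probability at least $1-e^{-t}$.

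Apply this to the full index set and to all sets of size at most $2\epsilon m$. There are at most $(e/(2\epsilon))^{2\epsilon m}$ of the latter. With probability at least $1-\delta/2$, the clean score then has norm at most $\omega$ on every set of size at least $(1-2\epsilon)m$. So $(\boldsymbol\theta^*,J^*)$ is admissible, where $J^*$ indexes the unattacked tuples.

**Every admissible parameter is accurate.** Let $(\hat{\boldsymbol\theta},J)$ be admissible. Put $J'=J\cap J^*$, so that $|J'|\ge(1-2\epsilon)m$, and put $D^2=\sum_i\|\Pi(\hat\theta_i-\theta_i^*)\|^2$. Each block of $F_{J'}$ lies in the range of $\Pi$. Lemma A.3(a) gives
$$\frac{\xi_RH}{2\iota}D^2\le\big\langle F_{J'}(\hat{\boldsymbol\theta})-F_{J'}(\boldsymbol\theta^*),\ \hat{\boldsymbol\theta}-\boldsymbol\theta^*\big\rangle\le2\omega D.$$
Hence $D\le4\iota\omega/(\xi_RH)$.

By (3) and the label-only case of Lemma A.3(c),
$$\Big(\sum_i\rho_i^2\Big)^{1/2}\le\rho':=\frac{8\iota\omega}{\xi_R\sqrt H}+\frac{cHB}{\xi_P}\sqrt{\frac{n\ell}m}.$$
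Lemma A.2 with $\gamma=\rho'/\sqrt d$ gives $\mathrm{Gap}(\hat\pi)\le H\sqrt d\,\rho'$, which is the stated bound. $\square$

## C Proof of Theorem 4.1

The two classes in Algorithm 2 have sup-norm $1/m$-covers of sizes at most $(1+mH\sqrt d)^{Hd}$ and $(3m)^d$. There are at most $n+H2^{|S|}$ least-squares problems. By Lemma F.3, with probability at least $1-\delta$, we have $G\in\mathcal M$, and every $M\in\mathcal M$ satisfies
$$\|\theta^M_i-\theta_i^*\|_{\Sigma^-_{\mu,\mu_{\rm ref}}}\le c\iota\sqrt{\tilde\epsilon},\qquad\mathbb E_\mu\big[\big((P^M_h-P_h)V\big)(s_h,a_h)^2\big]\le c\tilde\epsilon\|V\|_\infty^2\tag{4}$$
for all $i$, all $h\le H-2$ and all $V$. The first bound uses $\sigma'\ge1/\iota$ on $[-2B,2B]$. The second extends from sign vectors by convexity.

We work on this event. Since $G\in\mathcal M$, every product policy $\pi$ satisfies
$$\mathrm{Gap}(\hat\pi)\le\sup_{M\in\mathcal M}\mathrm{Gap}^M(\pi).$$
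First let $\pi$ play influence equilibria for $\hat Q=0$ and $\gamma=B\sqrt{n/d}$. Lemma A.2 gives $\mathrm{Gap}^M(\pi)\le HB\sqrt{nd}$ for all $M$, which is the second bound of the theorem. For the first bound, we fix $M\in\mathcal M$ and bound $\mathrm{Gap}^M(\pi^*)$. Unmarked expectations are taken in $G$.

**Lemma C.1.** *Fix $i$ and functions $V_h$ with $\|V_h\|_\infty\le B$ and $V_H=0$. Let*
$$\mathrm{res}_h=R^M_{i,h}-R_{i,h}+(P^M_h-P_h)V_{h+1},\qquad k_i=\mathbb E_{\mu_{\rm ref}}\langle\phi(\tau),\theta_i^M-\theta_i^*\rangle.$$
*Then every unilateral deviation $\pi$ from $\pi^*$ satisfies*
$$\mathbb E_\pi\Big(\sum_h\mathrm{res}_h(s_h,a_h)-k_i\Big)^2\le\beta^2.$$

*Proof.* The reward terms minus $k_i$ equal $\mathbb E_{\tau'\sim\mu_{\rm ref}}\langle\phi(\tau)-\phi(\tau'),\theta_i^M-\theta_i^*\rangle$. By Jensen's inequality, Assumption 2 and (4), this has $L_2$ norm at most $c\iota\sqrt{\tilde\epsilon/C_R}$ under $\pi$. Each transition term belongs to $\mathcal F$, so its norm is at most $cB\sqrt{\tilde\epsilon/C_P}$. The triangle inequality finishes the proof. $\square$

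With $V=V_i^{M,\pi}$, telescoping gives $V^{M,\pi}_{i,0}(s_0)-V^\pi_{i,0}(s_0)=\mathbb E_\pi\sum_h\mathrm{res}_h$. This lies within $\beta$ of $k_i$ for every unilateral deviation, including $\pi^*$ itself. Since $\pi^*$ is an NE of $G$,
$$\mathrm{Gap}_i^M(\pi^*)\le2\beta.\tag{5}$$

Now fix a set $J$ of agents with $\kappa_i>0$, and let $\Gamma=(d\sum_{i\in J}1/\kappa_i)^{1/2}$. We bound the total gap of these agents jointly.

**Lemma C.2.** *Draw $s$ from any distribution and then $a\sim\pi_h^*(s)$. If $f_i\in\mathcal F$ and $\mathbb E\operatorname{Var}(f_i(s,a)\mid s)\le\varsigma^2$ for all $i\in J$, then*
$$\mathbb E\sum_{i\in J}\operatorname{reg}_i(f_i(s,\cdot),\pi_h^*(s))\le\Gamma\varsigma.$$

*Proof.* The centered functions $f(s,a)-f(s,\pi_h^*(s))$, for $f\in\mathcal F$, form a subspace of $L_2$ of dimension at most $d$. Let $\psi$ list an orthonormal basis, so that $\mathbb E\|\psi\|^2\le d$. The centered $f_i$ equals $\langle\psi,v_i\rangle$ almost surely, with $\|v_i\|\le\varsigma$.

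Fix $s$ in the support and let $p=\pi^*_h(s)$. Every action of agent $i\in J$ has probability at least $\kappa_i$. Hence
$$\operatorname{reg}_i(f_i(s,\cdot),p)=\max_b\langle v_i,g_i(b;p)\rangle\le\varsigma\sqrt{I_i(p)/\kappa_i}.$$
By Cauchy–Schwarz and Lemma A.1, the sum over $J$ is at most
$$\varsigma\Big(\sum_{i\in J}1/\kappa_i\Big)^{1/2}\,\mathbb E\big[\|\psi\|^2\mid s\big]^{1/2}.$$
Average over $s$ and apply Jensen's inequality. $\square$

**Lemma C.3.** *Let $\Delta_{i,h}=Q^{M,\dagger}_{i,h}-Q^\dagger_{i,h}$, with both best responses taken against $\pi^*_{-i}$. Then*
$$\mathbb E_{\pi^*}\operatorname{Var}(\Delta_{i,h}(s_h,a_h)\mid s_h)\le2\beta^2.$$

*Proof.* Take $V=V_i^{M,\dagger}$ in Lemma C.1. Then
$$\Delta_{i,t}=\mathrm{res}_t+P_t(V^{M,\dagger}_{i,t+1}-V^\dagger_{i,t+1}).$$
Let $b_t^-(s)$ and $b_t^+(s)$ be best-response actions in $G$ and in $M$, respectively. Then
$$\Delta_{i,t}(s,b_t^-(s),\pi^*_{-i,t}(s))\le V^{M,\dagger}_{i,t}(s)-V^\dagger_{i,t}(s)\le\Delta_{i,t}(s,b_t^+(s),\pi^*_{-i,t}(s)).$$

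Let $\pi^\pm$ be the unilateral deviation in which agent $i$ follows $\pi^*$ through step $h$ and plays $b^\pm$ afterwards. Let $Y^\pm$ be the conditional mean of $\sum_t\mathrm{res}_t-k_i$ under $\pi^\pm$, given the history through $(s_h,a_h)$. Put $X=\sum_{t<h}\mathrm{res}_t-k_i$. Unrolling the two displays gives
$$Y^-\le X+\Delta_{i,h}(s_h,a_h)\le Y^+.$$
Jensen's inequality and Lemma C.1 now yield
$$\mathbb E_{\pi^*}(X+\Delta_{i,h})^2\le\mathbb E_{\pi^*}\big[(Y^-)^2+(Y^+)^2\big]\le2\beta^2.$$
Given the history through $s_h$, the variable $X$ is fixed and $a_h\sim\pi^*_h(s_h)$. So the left side is at least the expected conditional variance. $\square$

*Completing the proof.* Define
$$r_h(s)=\sum_{i\in J}\operatorname{reg}_i\big(Q^{M,\dagger}_{i,h}(s,\cdot),\pi_h^*(s)\big).$$
Applying (2) in $M$ gives $\sum_{i\in J}\mathrm{Gap}_i^M(\pi^*)=\mathbb E^M_{\pi^*}\sum_hr_h(s_h)$.

In $G$, the regrets in (2) are nonnegative and sum to zero in expectation, so they vanish almost surely under $\pi^*$. Since $\operatorname{reg}_i$ is subadditive in the payoff, Lemma C.2 applied to $\Delta_{i,h}$, together with Lemma C.3, gives
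$$\mathbb E_{\pi^*}r_h(s_h)\le\sqrt2\,\Gamma\beta.$$

It remains to change the measure from $G$ to $M$. Lemma C.2 applied at a single state gives $0\le r_h\le\Gamma B$. Let $W$ be the value function of $\pi^*$ in $M$ for the reward $r$, so that $\|W_h\|_\infty\le H\Gamma B$. Telescoping, Assumption 2 and (4) give
$$\big(\mathbb E^M_{\pi^*}-\mathbb E_{\pi^*}\big)\sum_hr_h=\mathbb E_{\pi^*}\sum_h(P_h^M-P_h)W_{h+1}\le cH^2\Gamma B\sqrt{\tilde\epsilon/C_P}\le H\Gamma\beta.$$
Thus the agents in $J$ contribute at most $3H\Gamma\beta$. By (5), the others contribute at most $2(n-|J|)\beta$. Minimizing over $J$ gives $\mathrm{Gap}^M(\pi^*)\le3n_{\rm eff}\beta$. $\square$

## D Proofs of Theorems 3.3 and 4.2

We identify $\mathbb C$ with $\mathbb R^2$ and let $U=\{\pm e_1,\pm e_2\}$. In both constructions, the labels are independent given the trajectories. If an agent with two actions plays $1$ with probability $p_i$, and action $1$ pays $D_i$ more than action $0$, then its regret is
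$$\max\{(1-p_i)D_i,\ -p_iD_i\}.\tag{6}$$

### D.1 Uniform coverage

**The games.** Let $A_i=\{0,1\}$ and $|a|=\sum_ia_i$. Take $\zeta$ and $\vartheta$ from Lemma F.5 with $N=n$, and let $\alpha=\max\{\epsilon,m^{-1/2}\}/24$. The states are $s_0$ and $s^v$ for $v\in U$. The features are $\phi=(1,z)/\sqrt2$, where
$$z(s_0,a)=\zeta^{|a|},\qquad z(s^v,a)=v.$$
For $u\in U\cup\{0\}$, the game $G_u$ moves to $s^{\pm e_1}$ with probability $\frac14\pm\alpha\langle u,z\rangle$, and to each of $s^{\pm e_2}$ with probability $\frac14$. Every agent receives $0$ at step $0$ and $\langle e_1,z\rangle$ at step $1$. Both behavior policies are uniform.

**Coverage.** In $G_0$, the features $z_0$ and $z_1$ of the two steps are independent, and $\operatorname{Cov}(z_1)=I/2$. Up to a rotation, $z_0=(\cos Y,\sin Y)$ for the symmetric variable $Y=\vartheta(|a|-n/2)$. These two coordinates are uncorrelated. With $q=1-1/n$,
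$$\operatorname{Var}(\sin Y)=\frac{1-q^n}2\ge\frac14,$$
$$\operatorname{Var}(\cos Y)=\frac{1+q^n}2-\Big(\frac{1+q}2\Big)^n\ge\frac{(1-q)^2}8\,n(n-1)q^{n-2}\ge\frac1{8e}.$$
The middle inequality bounds the second derivative of $t^n$ from below on $[q,1]$. So $\operatorname{Cov}(z_0,z_1)\succeq I/22$ in $G_0$, where this denotes the joint covariance matrix.

The trajectory law of $G_u$ dominates half that of $G_0$, so its covariance is at least $I/44$. This gives $\Sigma^-_{\mu,\mu}\succeq\Pi/44$. Also, since $\|\mathbb Ez_h\|\le1$,
$$\mathbb E(w_0+\langle w,z_h\rangle)^2\ge\frac{\|w\|^2+(w_0+\langle w,\mathbb Ez_h\rangle)^2}{44}\ge\frac{w_0^2+\|w\|^2}{132}.$$
Hence $\Sigma_\mu(h)\succeq I/264$.

**No policy is good for all games.** Fix a product policy. Let $k_{-i}$ count the agents other than $i$ who play $1$ at step $0$. In $G_u$,
$$D_i=2\alpha\langle u,\chi_i\rangle,\qquad\chi_i=(\zeta-1)\,\mathbb E\zeta^{k_{-i}}.$$
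Lemma F.5 gives $|\chi_i|\ge1/\sqrt n$. By (6), the regrets for $u$ and $-u$ sum to $|D_i|$. So the regrets of agent $i$ in the four games sum to at least $2\alpha/\sqrt n$. Hence the gap is at least $\alpha\sqrt n/2$ in some game $G_u$ with $u\in U$.

**Indistinguishability.** Run the learner on clean data from $G_0$. By the previous paragraph, there is a $u\in U$ for which its output has gap at least $\alpha\sqrt n/2$ in $G_u$ with probability at least $1/4$. It suffices to make the data from $G_u$ lie within total variation $1/8$ of the data from $G_0$.

If $\alpha=\epsilon/24$, couple each tuple from $G_u$ with one from $G_0$ so that they differ with probability at most $2\alpha$. The attacker substitutes the coupled tuples whenever its budget allows. By Markov's inequality, this fails with probability at most $1/12$.

If $\alpha=1/(24\sqrt m)$, no attack is needed. Each of the $2m$ observed transitions has KL divergence at most its $\chi^2$ divergence, which is at most $8\alpha^2$. By Pinsker's inequality, the total variation is at most $\alpha\sqrt{8m}<1/8$. $\square$

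### D.2 Unilateral coverage

**The games.** Agent $1$ has actions $\{1,2\}$, and all other agents have actions $\{0,1\}$. Call agents $4,\dots,n$ the *crowd*. Let $N=n-3$, and let $k$ count the crowd agents who play $1$. Take $\zeta$ from Lemma F.5, and set
$$q=\frac{\max\{\epsilon,1/m\}}8,\qquad\eta=\min\Big\{\sqrt{\frac q{64C}},\ \frac1{40\sqrt N}\Big\},\qquad z(k)=\zeta^{\max\{k,1\}}-\zeta.$$
Note that $z(0)=z(1)=0$. The features are
$$\phi(a)=\Big(\tfrac14,\ \big(\eta\mathbf 1\{k=0\}+\tfrac12a_2a_3\big)e_{a_1},\ \tfrac14z(k)\Big)\in\mathbb R\times\mathbb R^2\times\mathbb R^2,$$
and they have norm at most $1$.

There are eight games, indexed by $(l,u)\in\{1,2\}\times U$. Agents $1,2,3$ have zero reward, and every crowd agent has parameter $(0,-e_l,u)$. The profile with $a_1=3-l$ and all other actions $0$ is an NE, because a crowd agent receives $0$ whether or not it deviates.

Under $\mu=\mu_{\rm ref}$, the action $a_1$ is uniform, $a_2\sim\mathrm{Bernoulli}(q)$, $a_3=a_4=1$, and all other actions are $0$.

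**Coverage.** The last feature block vanishes under $\mu$ and under every unilateral deviation $\pi$. On these profiles, a linear function has the form $w_0+X$, where $X$ is the inner product of some $w\in\mathbb R^2$ with the middle block.

Under $\pi$, we have $|X|\le\eta\|w\|$. Under $\mu$, we have $\mathbb E_\mu X^2=q\|w\|^2/8$, and $X=0$ with probability at least $1-q\ge\frac12$. So $\nu=\operatorname{Var}_\mu X$ satisfies
$$\nu\ge\tfrac12\mathbb E_\mu X^2\ge4C\,\mathbb E_\pi X^2,\qquad\mathbb E_\mu(w_0+X)^2\ge\max\{\nu,\ w_0^2/2\}.$$
Let $X'$ be an independent copy of $X$ under $\mu$. Since $C\le1/8$,
$$\mathbb E_{\pi,\mu}(X-X')^2\le2\mathbb E_\pi X^2+2\mathbb E_\mu X^2\le\Big(\frac1{2C}+4\Big)\nu\le\frac1C\,\mathbb E_{\mu,\mu}(X-X')^2,$$
$$\mathbb E_\pi(w_0+X)^2\le2w_0^2+\frac\nu{2C}\le\frac1C\,\mathbb E_\mu(w_0+X)^2.$$
This verifies Assumption 2.

**No policy is good for all games.** Fix a product policy. For a crowd agent $i$, let $k_{-i}=k-a_i$. In game $(l,u)$,
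$$D_i=\eta\,\mathbb P(a_1=l)\,\mathbb P(k_{-i}=0)+\tfrac14\langle u,\chi_i\rangle,$$
$$\chi_i=(\zeta-1)\big(\mathbb E\zeta^{k_{-i}}-\mathbb P(k_{-i}=0)\big).$$
We show that the gap, averaged over the eight games, is at least $N\eta/8$.

Suppose first that $\mathbb P(k=0)\ge\frac14$. By (6), the average regret of each crowd agent is at least the average of $(1-p_i)D_i$. This equals $\frac\eta2\mathbb P(k=0)\ge\frac\eta8$.

Suppose now that $\mathbb P(k=0)<\frac14$. For distinct crowd agents $i$ and $i'$,
$$\mathbb P(k=0)\ge\mathbb P(k_{-i}=0)\,\mathbb P(k_{-i'}=0).$$
So at least $N-1\ge N/2$ crowd agents have $\mathbb P(k_{-i}=0)\le\frac12$. For each of them, Lemma F.5 gives some $u\in U$ with
$$\tfrac14\langle u,\chi_i\rangle\ge\frac{|\chi_i|}{4\sqrt2}\ge\frac{1/\sqrt2-1/2}{4\sqrt N}\ge2\eta.$$
For either $l$, we then have $D_i\ge\eta$ in game $(l,u)$ and $D_i\le-\eta$ in game $(l,-u)$. By (6), these two regrets sum to at least $\eta$. So the agent's average regret is at least $\eta/4$, and the claim follows.

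**Indistinguishability.** The law of the trajectories is the same in all eight games. Call a tuple *informative* if $a_2=1$ in one of its trajectories. Every other tuple has $x_j=0$, so its labels are fair coins.

The expected number of informative tuples is at most $2qm=\max\{\epsilon m,1\}/4$. By Markov's inequality, the event $E$ that there are at most $\epsilon m$ of them has probability at least $3/4$. On $E$, the attacker replaces their labels by fair coins.

Given $E$, the output has the same law in all eight games. Every output has gap at least $N\eta/8$ in one of them. So in some game the gap is at least $N\eta/8$ with probability at least $\frac34\cdot\frac18$. Substituting $\eta$ and $N\ge2n/5$ proves the theorem. $\square$

## E Proof of Theorem 5.1

**Estimation.** The map $\psi=\phi/\sqrt{\xi_P}$ is $K$-norming. Indeed, $f=\langle\phi,w\rangle$ has coefficient vector $v=\sqrt{\xi_P}\,w$, and $\|v\|^2\le\mathbb E_\mu f^2\le\|f\|_\infty^2$.

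Suppose $\rho\le B$. The law of the sampler is a fixed function of $s$ and $(\hat w_{i,h})_i$. Define $\hat V$ using this exact law, so that the union bound in Lemma A.3(c) applies. We have $|\hat Q|\le8H\sqrt d/\xi_P$, as in that proof. By Hoeffding's inequality, polynomially many sampler calls estimate all required values within $B/\sqrt m$, with probability at least $1-\delta/2$. These errors change each regression by at most $2B/(\xi_P\sqrt m)$, which is absorbed in Lemma A.3(c).

Thus (3) gives $\|\hat Q_{i,h}-Q^\dagger_{i,h}\|_\infty\le\rho$ in the shifted game. If $\rho>B$, this holds trivially in the original game. In both cases all gains lie in $[-\Lambda,\Lambda]$.

**Regret.** Fix $(h,s)$. Since $a^t$ and $\bar a^t$ are independent given the past, the gain of action $b$ has conditional mean $\Phi_i(b;p^t)$. Taking expectations in Lemma F.4 and using the identity in (1), we get, for every $b$,
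$$\mathbb E\frac1T\sum_t\Phi_i(b;p^t)\le\frac\gamma2\,\mathbb E\frac1T\sum_tI_i(p^t)+\frac\rho{\sqrt n}.$$
We have $\hat\pi_h(s)=\mathbb E\frac1T\sum_tp^t$. So the inequality in (1) yields
$$\operatorname{reg}_i\big(Q^\dagger_{i,h}(s,\cdot),\hat\pi_h(s)\big)\le\frac\gamma2\,\mathbb E\frac1T\sum_tI_i(p^t)+\frac{\rho^2}{2\gamma}+\frac\rho{\sqrt n}.$$
The right side is nonnegative. By Lemma A.1, its sum over agents is at most $\rho\sqrt{nK}+\rho\sqrt n\le2\rho\sqrt{nK}$. Identity (2) gives the stated bound, including the positive parts.

**Running time.** We have $\Lambda/\rho\le6\sqrt m+2+2\sqrt{n/\xi_P}$, so $T$ is polynomial. Each round uses $O(\sum_i|A_i|)$ evaluations of $\phi$. The logistic loss is convex and $H$-smooth, and $\Theta$ has diameter at most $2\sqrt{Hd}$. So projected gradient descent reaches accuracy $1/m$ in $O(mH^2d)$ steps. $\square$

## F Technical Results

**Lemma F.1.** *The average of $m$ independent centered vectors of norm at most $L$ has norm at most $L(1+\sqrt{2t})/\sqrt m$, with probability at least $1-e^{-t}$.*

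*Proof.* The expected norm is at most $L/\sqrt m$. Apply McDiarmid's inequality with differences $2L/m$. $\square$

**Lemma F.2.** *A $d$-norming map exists.*

*Proof.* Work in the span of the features, which has some dimension $k\le d$. By Kiefer and Wolfowitz (1960), there is a distribution $\nu$ on $S\times A$ whose second-moment matrix $\Sigma_\nu$ is invertible and satisfies $\phi^\top\Sigma_\nu^{-1}\phi\le k$ everywhere. Take $\psi=\Sigma_\nu^{-1/2}\phi$. If $f=\langle\psi,v\rangle$, then $\|v\|^2=\mathbb E_\nu f^2\le\|f\|_\infty^2$. $\square$

**Lemma F.3.** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions with a sup-norm $1/m$-cover of size $N$. Suppose that responses lie in $[-1,1]$, and that the clean i.i.d. data satisfy $\mathbb E[Y\mid X]=g^*(X)$ with $g^*\in\mathcal G$. Let $\hat L$ be the average squared loss on the corrupted data, and let $\lambda\ge c(\epsilon+\log(2N/\delta)/m)$ for a sufficiently large $c$. With probability at least $1-\delta$, the set $\{g:\hat L(g)\le\inf\hat L+\lambda\}$ contains $g^*$, and each of its members satisfies $\mathbb E(g-g^*)^2\le4\lambda$.*

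*Proof.* The variable $Z=(g(X)-Y)^2-(g^*(X)-Y)^2$ satisfies
$$|Z|\le4,\qquad\mathbb EZ=\mathbb E(g-g^*)^2,\qquad\mathbb EZ^2\le16\,\mathbb EZ.$$
Apply Bernstein's inequality on the cover. Passing to all of $\mathcal G$ costs $O(1/m)$, and corruption costs at most $8\epsilon$. So, for all $g\in\mathcal G$,
$$\hat L(g)-\hat L(g^*)\ge\tfrac12\mathbb E(g-g^*)^2-\lambda.$$
Both claims follow. $\square$

**Lemma F.4** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *For any sequence of $T$ gain vectors in $[-\Lambda,\Lambda]^N$, Hedge with learning rate $\Lambda^{-1}\sqrt{2\log N/T}$ has regret at most $\Lambda\sqrt{2T\log N}$.*

**Lemma F.5.** *Let $N\ge2$, and let $\zeta$ be the unit complex number with argument $\vartheta=\arccos(1-1/N)$. Then $|\zeta-1|=\sqrt{2/N}$. Moreover, $|\mathbb E\zeta^k|\ge1/\sqrt2$ whenever $k$ is a sum of at most $N$ independent Bernoulli variables.*

*Proof.* First, $|\zeta-1|^2=2-2\cos\vartheta=2/N$. For $b\sim\mathrm{Bernoulli}(p)$,
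$$|\mathbb E\zeta^b|^2=1-\frac{2p(1-p)}N\ge1-\frac1{2N}.$$
Multiplying at most $N$ such factors gives at least $(1-\frac1{2N})^N\ge\frac12$. $\square$
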